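\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title[A short proof of the LDP for scheduled arrivals]
{A short proof of sample-path large deviations\\ for scheduled arrival processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

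\begin{document}

\begin{abstract}
Customers are booked at equally spaced times and arrive after i.i.d.\ random
displacements. Della Corte and Mandjes proved a large deviations principle in
the Skorokhod space $D([0,T])$ for the average of independent copies of the
counting process, with a variational formula for the rate function, when the
displacements have a density whose periodicization is bounded. We give a short,
self-contained proof of their theorem. It quotes no result of large deviations
theory and does not pass through exponential tightness in $D([0,T])$. It requires
only that the displacements have a continuous distribution function.
\end{abstract}

\maketitle

\section{Introduction}

A clinic that works by appointment knows when its patients are due, but not when
they will walk in. A basic model books customer $k\in\Z$ at time $k\Delta$ and
lets that customer arrive at time $A_k=k\Delta+T_k$, with i.i.d.\ displacements
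$T_k$. Write $A(t)$ for the number of arrivals in $(0,t]$. If $n$ independent
streams of this kind feed one facility, congestion is governed by the average
$\bar A^{(n)}$ of their counting processes. The likelihood of severe congestion
is then a question about large deviations of the whole path of $\bar A^{(n)}$.

Sample-path large deviations in this many-sources regime were studied for general
traffic in \cite{Wis01}, for superposed renewal processes in \cite{PW97}, and for
marked point processes in \cite{CDT19}. There is also a general theory for
empirical processes in the uniform norm \cite{Wu94,Arc03}. The work closest to
ours is that of Della Corte and Mandjes \cite[Theorem~5.1]{DCM26}. Assuming a
bounded periodicized density, they prove a large deviations principle (LDP) for
$\bar A^{(n)}$ on $D([0,T])$ and give two formulas for its rate function. Their
proof applies the G\"artner--Ellis theorem to the marginals, estimates the
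Skorokhod modulus to verify the Feng--Kurtz criterion for exponential tightness,
and takes a projective limit. The second formula is obtained from Varadhan's
lemma and a termwise analysis of a series for the log-Laplace functional.

\medskip

We prove the whole of that theorem without these tools. The argument rests on
two observations. Bounded sets of nondecreasing paths are relatively compact for
\emph{pointwise} convergence, with no control of oscillations needed. Moreover,
paths of finite cost are continuous, and at a continuous limit pointwise
convergence of nondecreasing paths is uniform. The upper bound then reduces to
finitely many applications of Markov's inequality, and the lower bound to one
exponential tilt. The two formulas for the rate function agree by dominated
convergence. We need only that $T_0$ has a continuous distribution function. For
Borel sets of the Skorokhod space, the bounds hold even with interior and closure
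taken in the uniform norm.

The ingredients are classical, and our contribution is the short route through
them. The two facts about monotone functions go back to Helly and to P\'olya
\cite{Pol20}. Covering a compact set by half-spaces is the usual way to a large
deviations upper bound \cite[Section~4.5]{DZ98}. Our use of it is a direct
counterpart of the projective limit theorem \cite{DG87} followed by the extended
contraction principle (see \cite{PW97}), which asks for continuity only at points
of finite cost. The tilt is Cram\'er's. To choose its parameter we use the
standard penalization that produces almost critical points, as in \cite{Eke74}.
The moment bound \eqref{eq:mgf} and the approximation of point evaluations by
one-sided averages also appear in \cite{DCM26}. Everything we need from these
sources is proved below.

\medskip

Section~\ref{sec:prelim} fixes terminology and records the facts about monotone
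paths. Sections~\ref{sec:model} and~\ref{sec:laplace} set up the model and its
log-Laplace functionals. Section~\ref{sec:main} contains the theorem and its
proof, and Section~\ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
Fix $T>0$ and put $\|\phi\|:=\sup_{t\in[0,T]}|\phi(t)|$. Let $D=D([0,T])$ be the
space of real c\`adl\`ag paths with the Skorokhod $J_1$ topology. We use two
standard properties of this topology: it is weaker than the topology of
$\|\cdot\|$, and its Borel $\sigma$-field is generated by the evaluations
$\phi\mapsto\phi(t)$; see \cite[Section~12]{Bil99}. For $B\subset D$, the symbols
$B^\circ$ and $\overline B$ denote the interior and closure in $D$ \emph{for the
uniform norm}.

\begin{definition}
Random elements $Z^{(n)}$ of $D$ obey an \emph{LDP with speed $n$ and good rate
function} $I:D\to[0,\infty]$ if the sets $\{I\le a\}$, $0\le a<\infty$, are compact and
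\[
\liminf_{n\to\infty}\frac1n\log\Pbb(Z^{(n)}\in O)\ge-\inf_O I,
\qquad
\limsup_{n\to\infty}\frac1n\log\Pbb(Z^{(n)}\in C)\le-\inf_C I
\]
whenever $O$ is open and $C$ is closed.
\end{definition}

\subsection{Monotone paths}
Let $\cM$ be the set of all nondecreasing $\phi:[0,T]\to\R$ with $\phi(0)=0$,
right-continuous or not. We always give $\cM$ the topology of pointwise
convergence. For $R\ge0$ the set
\[
\cM_R:=\{\phi\in\cM:\phi(T)\le R\}
\]
is closed in the product $[0,R]^{[0,T]}$, so it is compact by Tychonoff's theorem.

\begin{lemma}[P\'olya]\label{lem:polya}
Let $\phi\in\cM$ be continuous and let $\varepsilon>0$. There are times
$0<t_1<\dots<t_m=T$ such that, for all $\psi\in\cM$,
\[
\max_{1\le\ell\le m}|\psi(t_\ell)-\phi(t_\ell)|<\varepsilon
\quad\Longrightarrow\quad \|\psi-\phi\|\le2\varepsilon .
\]
Thus every uniform ball around $\phi$ contains a neighbourhood of $\phi$ in $\cM$.
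\end{lemma}

\begin{proof}
Put $t_0=0$ and choose the times so that $\phi(t_\ell)-\phi(t_{\ell-1})\le\varepsilon$
for all $\ell$. For $t\in[t_{\ell-1},t_\ell]$, monotonicity gives
\[
-2\varepsilon\le\psi(t_{\ell-1})-\phi(t_\ell)\le\psi(t)-\phi(t)
\le\psi(t_\ell)-\phi(t_{\ell-1})\le2\varepsilon. \qedhere
\]
\end{proof}

\section{Model and Assumptions}\label{sec:model}

\subsection{Scheduled arrivals}
Let $\Delta>0$, let $(T_k)_{k\in\Z}$ be i.i.d.\ real random variables with
distribution function $F$, and set
\[
A_k:=k\Delta+T_k,\qquad A(t):=\sum_{k\in\Z}\1_{\{0<A_k\le t\}},\qquad
\mu(t):=\E A(t),\qquad t\in[0,T].
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass:cont}
The distribution function $F$ is continuous.
\end{assumption}

In \cite[Assumption~3.2]{DCM26}, $F$ has a density $f$ for which
$\rho(u):=\sum_{k\in\Z}f(u-k\Delta)$ is bounded on $[0,T]$. That setting is a
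special case of ours.

\subsection{A moment bound}

\begin{proposition}\label{prop:mgf}
The function $\mu$ is finite and continuous. For $0\le s<t\le T$ and $\lambda\in\R$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(A(t)-A(s))}\le(e^\lambda-1)\bigl(\mu(t)-\mu(s)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Since each $T_k$ has the law of $T_0$,
\[
\mu(T)=\E\,\#\{k\in\Z:0<k\Delta+T_0\le T\}\le\lceil T/\Delta\rceil .
\]
The terms of the series $\mu(t)=\sum_k\bigl(F(t-k\Delta)-F(-k\Delta)\bigr)$ are
continuous, nonnegative and largest at $t=T$. The series therefore converges
uniformly, and $\mu$ is continuous. With $q_k:=\Pbb(s<A_k\le t)$, independence and
$1+u\le e^u$ give
\[
\E e^{\lambda(A(t)-A(s))}=\prod_{k\in\Z}\bigl(1+q_k(e^\lambda-1)\bigr)
\le\exp\Bigl((e^\lambda-1)\sum_{k\in\Z}q_k\Bigr),
\]
and $\sum_kq_k=\mu(t)-\mu(s)$.
\end{proof}

After discarding a null set, we thus have $A\in D\cap\cM$. Moreover,
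$\|A\|=A(T)$ has finite exponential moments of all orders.

\section{Many-sources scaling and Laplace functionals}\label{sec:laplace}

Take independent copies $A^{(1)},A^{(2)},\dots$ of $A$, and put
\[
\bar A^{(n)}:=\frac1n\sum_{i=1}^nA^{(i)}\in D\cap\cM .
\]
We test paths against two vector spaces of linear functionals. The space $\cL$
consists of the maps
\[
L(\phi)=\sum_{\ell=1}^m\alpha_\ell\phi(t_\ell),\qquad
m\ge1,\quad 0<t_1<\dots<t_m\le T,\quad\alpha\in\R^m,
\]
and the space $\cG$ of the maps
\[
G_{\theta,\gamma}(\phi)=\int_0^T\theta(t)\phi(t)\,dt+\gamma\phi(T),\qquad
\theta\in C([0,T]),\quad\gamma\in\R .
\]
Every $G\in\cL\cup\cG$ satisfies $|G(A)|\le cA(T)$ for some constant $c$, so
\[
\Lambda(G):=\log\E e^{G(A)}
\]
is finite. For $L$ and $G_{\theta,\gamma}$ as displayed, we also write
$\Lambda_{t_1,\dots,t_m}(\alpha):=\Lambda(L)$ and
$\Lambda_T(\theta,\gamma):=\Lambda(G_{\theta,\gamma})$, as in \cite{DCM26}.

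Independence gives $\E e^{nL(\bar A^{(n)})}=e^{n\Lambda(L)}$. Hence, by Markov's
inequality,
\begin{equation}\label{eq:markov}
\Pbb\bigl(L(\bar A^{(n)})-\Lambda(L)>a\bigr)\le e^{-na},
\qquad L\in\cL,\quad a\in\R,\quad n\ge1 .
\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:cont}, the processes $\bar A^{(n)}$ obey an LDP in
$D([0,T])$, for the Skorokhod $J_1$ topology, with speed $n$ and good rate function
\begin{equation}\label{eq:rate}
I_T(\phi):=\sup_{m\ge1}\ \sup_{0<t_1<\dots<t_m\le T}\ \sup_{\alpha\in\R^m}
\Bigl\{\sum_{\ell=1}^m\alpha_\ell\phi(t_\ell)-\Lambda_{t_1,\dots,t_m}(\alpha)\Bigr\}.
\end{equation}
For every $\phi\in D([0,T])$,
\begin{equation}\label{eq:var}
I_T(\phi)=\sup_{\theta\in C([0,T]),\,\gamma\in\R}
\Bigl\{\int_0^T\theta(t)\phi(t)\,dt+\gamma\phi(T)-\Lambda_T(\theta,\gamma)\Bigr\}.
\end{equation}
In fact, the sets $\{I_T\le a\}$, $0\le a<\infty$, are compact for the uniform norm,
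and every $J_1$-Borel set $B$ satisfies
\begin{equation}\label{eq:bounds}
-\inf_{B^\circ}I_T\le\liminf_{n\to\infty}\frac1n\log\Pbb(\bar A^{(n)}\in B)
\le\limsup_{n\to\infty}\frac1n\log\Pbb(\bar A^{(n)}\in B)\le-\inf_{\overline B}I_T .
\end{equation}
\end{theorem}

The last sentence of the theorem implies the first, because the $J_1$ topology is
weaker than the uniform one. The subsections below establish, in turn:
\begin{enumerate}
\item continuity and monotonicity of paths of finite cost;
\item the upper bound in \eqref{eq:bounds} and compactness of the level sets;
\item the lower bound in \eqref{eq:bounds};
\item the formula \eqref{eq:var}.
\end{enumerate}
Note that \eqref{eq:rate} reads
\[
I_T(\phi)=\sup_{L\in\cL}\{L(\phi)-\Lambda(L)\}.
\]
This defines $I_T(\phi)\in[0,\infty]$ for any real function $\phi$ on $[0,T]$,
and in particular on $\cM$.

\subsection{Paths of finite cost}

\begin{lemma}\label{lem:finite}
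If $\phi\in D\cup\cM$ and $I_T(\phi)<\infty$, then $\phi$ is continuous and belongs
to $\cM$.
\end{lemma}

\begin{proof}
Let $\tilde\phi$ equal $\phi$ on $(0,T]$, with $\tilde\phi(0):=0$. For
$0\le s<t\le T$ and $\lambda\in\R$, use the test functional
$L(\psi)=\lambda(\psi(t)-\psi(s))$, omitting the term $\psi(s)$ if $s=0$.
By \eqref{eq:mgf},
\[
\lambda\bigl(\tilde\phi(t)-\tilde\phi(s)\bigr)
\le I_T(\phi)+(e^\lambda-1)\bigl(\mu(t)-\mu(s)\bigr).
\]
Letting $\lambda\to-\infty$ shows that $\tilde\phi$ is nondecreasing. For
$\lambda>0$, uniform continuity of $\mu$ gives
$\limsup_{t-s\downarrow0}(\tilde\phi(t)-\tilde\phi(s))\le I_T(\phi)/\lambda$.
Letting $\lambda\to\infty$ shows that $\tilde\phi$ is continuous. Finally
$\phi(0)=0$, by definition if $\phi\in\cM$ and by right-continuity if $\phi\in D$.
Hence $\phi=\tilde\phi$.
\end{proof}

\subsection{Upper bound and compact level sets}
Fix $0\le a<\infty$. The sets
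\[
H_L:=\{\phi\in\cM:L(\phi)-\Lambda(L)>a\},\qquad L\in\cL,
\]
are open in $\cM$, and their union is $\{\phi\in\cM:I_T(\phi)>a\}$. For
$L_0(\phi):=\phi(T)$ and $R:=a+\Lambda(L_0)\ge0$, the complement of $H_{L_0}$ in
$\cM$ is the compact set $\cM_R$.

\smallskip
\noindent\emph{Upper bound.}
Let $B$ be a Borel set with $a<\inf_{\overline B}I_T$. Let $K$ be the closure of
$B\cap\cM_R$ in $\cM$, which is compact. Then $I_T>a$ on $K$. Indeed, a path
$\phi\in K$ with $I_T(\phi)\le a$ would be continuous by Lemma~\ref{lem:finite}.
By Lemma~\ref{lem:polya}, every uniform ball around it would meet $B$. This would
put $\phi$ in $\overline B$, contrary to the choice of $a$.

Thus the sets $H_L$ cover $K$, and finitely many of them, say
$H_{L_1},\dots,H_{L_N}$, suffice. Consequently
$B\cap\cM\subset H_{L_0}\cup H_{L_1}\cup\dots\cup H_{L_N}$, and \eqref{eq:markov} gives
\[
\Pbb(\bar A^{(n)}\in B)\le(N+1)e^{-na},\qquad n\ge1 .
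\]
Letting $n\to\infty$ and then $a\uparrow\inf_{\overline B}I_T$ proves the upper
bound, which is trivial when that infimum is $0$.

\smallskip
\noindent\emph{Level sets.}
By Lemma~\ref{lem:finite}, the set $\{\phi\in D:I_T(\phi)\le a\}$ consists of
continuous paths and equals $\cM\setminus\bigcup_LH_L$. It is therefore a closed
subset of $\cM_R$, and so is compact in $\cM$. By Lemma~\ref{lem:polya}, the
identity map on this set is continuous from the pointwise to the uniform
topology. Hence the set is compact for the uniform norm.

\subsection{Lower bound}
Let $B$ be a Borel set, let $\phi\in B^\circ$, and let $I_T(\phi)<b<\infty$. It
suffices to show that $\Pbb(\bar A^{(n)}\in B)\ge(1-o(1))e^{-nb}$.

Choose $\varepsilon>0$ so that $B$ contains every $\psi\in D$ with
$\|\psi-\phi\|\le2\varepsilon$. By Lemma~\ref{lem:finite}, we can apply
Lemma~\ref{lem:polya} to $\phi$; let $t_1,\dots,t_m$ be the resulting times. Put
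\[
x:=(\phi(t_\ell))_{\ell\le m},\qquad
X^{(n)}:=(\bar A^{(n)}(t_\ell))_{\ell\le m},\qquad
\kappa:=\Lambda_{t_1,\dots,t_m}.
\]
With $|\cdot|$ the Euclidean norm, $|X^{(n)}-x|<\varepsilon$ implies $\bar A^{(n)}\in B$.

The function $\kappa$ is smooth on $\R^m$, since $A(T)$ has all exponential
moments. The function
\[
\alpha\mapsto\langle\alpha,x\rangle-\kappa(\alpha)-\varepsilon\sqrt{1+|\alpha|^2}
\]
is at most $I_T(\phi)-\varepsilon|\alpha|$, so it attains its maximum. At a
maximizer $\alpha$,
\[
y:=\nabla\kappa(\alpha)=x-\frac{\varepsilon\alpha}{\sqrt{1+|\alpha|^2}} .
\]
Hence $|y-x|<\varepsilon$ and
$\langle\alpha,y\rangle-\kappa(\alpha)\le\langle\alpha,x\rangle-\kappa(\alpha)\le I_T(\phi)<b$.
In other words, $y$ lies in the open set
\[
U:=\{z\in\R^m:|z-x|<\varepsilon,\ \langle\alpha,z\rangle-\kappa(\alpha)<b\}.
\]

Define a probability measure $\Q_n$ by
$d\Q_n/d\Pbb=\exp\bigl(n\langle\alpha,X^{(n)}\rangle-n\kappa(\alpha)\bigr)$.
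Under $\Q_n$, the vectors $(A^{(i)}(t_\ell))_{\ell\le m}$, $i\le n$, are i.i.d.
Their law does not depend on $n$ and has mean $\nabla\kappa(\alpha)=y$. The weak
law of large numbers gives $\Q_n(X^{(n)}\in U)\to1$. On the event
$\{X^{(n)}\in U\}$ the density is at most $e^{nb}$, and so
\[
\Pbb(\bar A^{(n)}\in B)\ge\Pbb(X^{(n)}\in U)\ge e^{-nb}\,\Q_n(X^{(n)}\in U)
=(1-o(1))e^{-nb}.
\]

\subsection{The variational formula}
For functionals in $\cL\cup\cG$, say that $G_j\to G$ \emph{boundedly} if
$G_j(\psi)\to G(\psi)$ and $|G_j(\psi)|\le c\|\psi\|$ for all $\psi\in D$, with
one constant $c$. In that case, dominated convergence with the majorant
$e^{cA(T)}$ gives
\[
G_j(\phi)-\Lambda(G_j)\to G(\phi)-\Lambda(G),\qquad\phi\in D .
\]
The right-hand sides of \eqref{eq:rate} and \eqref{eq:var} are the suprema of
$G(\phi)-\Lambda(G)$ over $\cL$ and over $\cG$, respectively. They are therefore
equal if every member of either space is a bounded limit of members of the other.

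C\`adl\`ag functions are Riemann integrable, so $G_{\theta,\gamma}$ is the bounded
limit of the following members of $\cL$:
\[
\psi\mapsto\frac Tj\sum_{i=1}^j\theta(iT/j)\,\psi(iT/j)+\gamma\psi(T).
\]
Conversely, by linearity it is enough to approximate a single evaluation
$\psi\mapsto\psi(t)$. For $t=T$ this is $G_{0,1}$. For $t<T$, let $\theta_j$ be a
continuous probability density on $[0,T]$ that vanishes outside $[t,t+1/j]$.
Then $|G_{\theta_j,0}(\psi)|\le\|\psi\|$, and $G_{\theta_j,0}(\psi)\to\psi(t)$ by
right-continuity. This proves \eqref{eq:var}, and with it
Theorem~\ref{thm:main}.\qed

\section{Examples}\label{sec:examples}

Every unpunctuality law with a density satisfies Assumption~\ref{ass:cont}. The
Laplace and double Pareto laws considered in \cite{DCM26} thus need no separate
verification.

Theorem~\ref{thm:main} also covers laws that are excluded there. For the gamma
density $f(u)=e^{-u}/\sqrt{\pi u}$, $u>0$, we have $\rho(u)\ge f(u)\to\infty$ as
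$u\downarrow0$, so $\rho$ is unbounded on every interval $[0,T]$. The Cantor
distribution has no density at all. In both cases $F$ is continuous.

\end{document}
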